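\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\cov}{\mathrm{cov}}

\title{A Short Proof of the Inferential Theory for Latent Factor Models with Missing Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Xiong and Pelger on the asymptotic normality of loadings, factors and common components estimated from a partially observed panel. The rotated loadings solve an exact fixed-point equation in which neither the eigenvalues nor the rotation matrix appear. One substitution in this equation yields all three asymptotic expansions. The argument keeps the general missing patterns and the approximate factor structure, does not need distinct eigenvalues, and covers the propensity weighted estimator without change. The original proof relies on three conditions that its printed statement omits. We make them explicit and show that the statement is false without any one of them.
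\end{abstract}

\section{Introduction}

Most large panels in economics and finance have gaps. Firms enter and leave, series are recorded at different frequencies, and the untreated outcome of a treated unit is never seen. \citet{XP}, henceforth XP, estimate a factor model from such data by computing each covariance over the periods in which both units are observed, extracting principal components, and regressing the observed outcomes on the resulting loadings. Their main result, Theorem 2 of that paper, is that the estimated loadings, factors and common components are asymptotically normal, with a variance correction for the missing entries.

This paper proves that theorem by a much shorter route. Write the estimated covariance matrix as $\Lambda\hat\Sigma_F\Lambda^\T+\Psi$, where $\Lambda$ holds the true loadings and $\hat\Sigma_F$ is the sample second moment of the true factors. Let $L$ be the estimated loading matrix after the rotation used by XP. Our starting point is the exact identity
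\[
L-\Lambda=\Psi L\,(\hat\Sigma_F\Lambda^\T L)^{-1}.
\]
Replacing $L$ by $\Lambda$ on the right leaves an error of second order, which one Cauchy--Schwarz inequality controls for all units. What remains is to bound a few averages that contain no estimated quantity.

The identity makes most of the original argument unnecessary. XP use eight lemmas. They introduce a separate rotation for every unit, derive the limits of the eigenvalues and of the rotation by adapting \citet{SW} and \citet{Bai}, and replace estimated by true loadings one term at a time. We use two elementary moment lemmas, and the only external tools beyond standard inequalities are Weyl's inequality and Slutsky's theorem for stable convergence. The whole proof consists of the identities in Section \ref{sec:consistency} together with Appendices \ref{app:1} and \ref{app:2}.

We obtain the same limits, with the same rotation and the same variances, and several hypotheses disappear. The population eigenvalues may coincide, and the errors need four moments instead of eight. The nondegenerate limit for the factors needs no restriction on the relative size of $N$ and $T$. One qualification is unavoidable, because the theorem is false exactly as printed. The proof in XP uses a moment bound with different indices from the stated one, treats separate normal limits as independent, and divides by a variance that might tend to zero. We state the conditions behind these three steps and give a counterexample for each omission.

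Our work relates to three strands of the literature. The first concerns factor models with missing data. \citet{JMS}, \citet{BN21}, \citet{CBN} and \citet{SuWang} develop inference for other estimators. The estimator of XP is extended to several panels by \citet{DPX} and to tensors by \citet{CL}, who also work with unit-specific rotations. \citet{DDB} verify the central limit conditions of XP for autocorrelated factors.

The second strand simplifies the theory of \citet{BN02} and \citet{Bai} for complete panels. The paper closest to ours in purpose is \citet{BN20}, from which we take the practice of bounding whole matrices by their norms. Its argument passes through the limits of the eigenvalues and of the rotation, assumes distinct eigenvalues, and proves that five rotations are asymptotically equivalent. It also uses that the estimated loadings are regression coefficients on the estimated factors, which fails for the pairwise covariance matrix. We need none of these steps, with or without missing entries.

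The third strand is matrix perturbation theory. Describing an invariant subspace by an equation that is free of the perturbed eigenvalues is a classical idea \citep{Stewart}, and our identity is a variant suited to the rotation of factor analysis. \citet{CTP} linearize eigenvectors row by row and allow for repeated eigenvalues, using a matrix series and concentration bounds for powers of the noise. With strong factors, second moments and one substitution are enough.

Section \ref{sec:model} describes the model and the estimator, and Section \ref{sec:ass} lists the assumptions. Section \ref{sec:results} derives the identity and states the results, which Section \ref{sec:prop} carries over to propensity weights. The proofs and the counterexamples are in the Appendix.

\section{Model and Estimation}\label{sec:model}

\subsection{Model}

The panel has $N$ units, $T$ periods and a known, fixed number $r$ of factors:
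\[
Y_{it}=C_{it}+e_{it},\qquad C_{it}=\Lambda_i^\T F_t,\qquad \Lambda_i,F_t\in\mathbb R^r .
\]
The $N\times r$ matrix $\Lambda$ has rows $\Lambda_i^\T$. We set $\hat\Sigma_\Lambda=\Lambda^\T\Lambda/N$, $\hat\Sigma_F=\frac1T\sum_sF_sF_s^\T$ and $\delta=\min(N,T)$. Limits are taken as $N,T\to\infty$. We write $\norm{\cdot}$ for the Euclidean or Frobenius norm and $\norm{A}_p=(\E\norm{A}^p)^{1/p}$. The letter $M$ stands for a finite constant that depends neither on $N,T$ nor on any index and may change between lines.

\subsection{Missing Observations}

Let $W_{it}=1$ if $Y_{it}$ is observed and $W_{it}=0$ if not. For units $l$ and $i$, define their common periods and the average over these periods by
\[
\Q_{li}=\{s:W_{ls}=W_{is}=1\},\qquad \av{x_s}_{li}=\frac{1}{|\Q_{li}|}\sum_{s\in\Q_{li}}x_s .
\]
Three such averages recur:
\[
\Delta_{li}=\av{F_sF_s^\T}_{li}-\hat\Sigma_F,\qquad
u_{li}=\av{F_se_{is}}_{li},\qquad
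\zeta_{li}=\av{e_{ls}e_{is}-\E[e_{ls}e_{is}]}_{li}.
\]
We also write $\hat\Sigma_{\Lambda,t}=\frac1N\sum_iW_{it}\Lambda_i\Lambda_i^\T$.

\subsection{Estimator}

Let $\tilde\Sigma$ be the $N\times N$ matrix with entries $\av{Y_{ls}Y_{is}}_{li}$, and let $\tilde D$ be the diagonal matrix of the $r$ largest eigenvalues of $\tilde\Sigma/N$. The estimated loadings are any solution of
\begin{equation}\label{eq:pca}
\tfrac1N\tilde\Sigma\tilde\Lambda=\tilde\Lambda\tilde D,\qquad \tfrac1N\tilde\Lambda^\T\tilde\Lambda=I_r .
\end{equation}
The estimated factors and common components are
\begin{equation}\label{eq:ols}
\tilde F_t=\Big(\sum_iW_{it}\tilde\Lambda_i\tilde\Lambda_i^\T\Big)^{-1}\sum_iW_{it}\tilde\Lambda_iY_{it},
\qquad \tilde C_{it}=\tilde\Lambda_i^\T\tilde F_t .
\end{equation}
As in XP, the estimates are compared with the truth through the rotation
\begin{equation}\label{eq:H}
H=\tilde D^{-1}\,\frac{\tilde\Lambda^\T\Lambda}{N}\,\hat\Sigma_F .
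\end{equation}
The proofs show that the sample matrices we invert are nonsingular with probability tending to one. All identities are understood on that event.

\section{Assumptions}\label{sec:ass}

We work directly with the general approximate factor model. The observation pattern may depend on the loadings, and the errors may be weakly dependent over time, across units and on the factors. The matrices $\Sigma_F$, $\Sigma_\Lambda$ and $\Sigma_{\Lambda,t}$ below are nonrandom and positive definite.

\begin{assumption}[Observational Pattern]\label{a:obs}
The pair $(W,\Lambda)$ is independent of $(F,e)$, and $|\Q_{li}|\ge\underline q\,T$ for all $l,i$ and a constant $\underline q>0$.
\end{assumption}

\begin{assumption}[Factor Model]\label{a:model}
For all indices:
\begin{enumerate}
\item Factors: $\norm{F_t}_4\le M$, $\hat\Sigma_F=\Sigma_F+O_P(T^{-1/2})$ and $\E[\norm{\Delta_{li}}^2\mid W]\le M/T$.
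\item Loadings: $\norm{\Lambda_i}_4\le M$ and $\hat\Sigma_\Lambda=\Sigma_\Lambda+O_P(N^{-1/2})$.
\item Errors: $\E[e_{it}]=0$, $\norm{e_{it}}_4\le M$ and $\norm{\zeta_{li}}_2\le M/\sqrt T$. Moreover, $|\E[e_{is}e_{it}]|\le\gamma_{st}$ and $|\E[e_{is}e_{ls}]|\le\tau_{il}$ for constants with $\sum_s\gamma_{st}\le M$ and $\sum_l\tau_{il}\le M$.
\item Factors and errors: $\norm{u_{li}}_4\le M/\sqrt T$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Moments]\label{a:mom}
For every $t$, $\hat\Sigma_{\Lambda,t}\xrightarrow{P}\Sigma_{\Lambda,t}$. For all $l$ and $t$, each of the following averages has $\norm{\cdot}_2$ norm at most $M/\sqrt{NT}$:
\begin{enumerate}
\item $\frac1N\sum_i\Lambda_i\zeta_{li}$;
\item $\frac1N\sum_i\Lambda_iu_{li}^\T$ and $\frac1N\sum_iW_{it}\Lambda_iu_{li}^\T$;
\item $\frac1N\sum_iW_{it}\Delta_{li}\Lambda_ie_{it}$;
\item $\frac1N\sum_iW_{it}\av{F_s(e_{is}e_{it}-\E[e_{is}e_{it}])}_{li}$.
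\end{enumerate}
\end{assumption}

Set $K=\Sigma_\Lambda^{-1}\Sigma_F^{-1}$ and $v_t=KF_t$. The leading terms of the estimation errors are built from
\[
U_i=\frac1N\sum_l\Lambda_l\Lambda_l^\T u_{li},\quad
V_t=\frac1N\sum_iW_{it}\Lambda_ie_{it},\quad
X_i=\frac1N\sum_l\Lambda_l\Lambda_l^\T\Delta_{li},\quad
\mathbf X_t=\frac1N\sum_iW_{it}X_i\Lambda_i\Lambda_i^\T .
\]
The last two vanish in a complete panel. Fix a unit $j$, a period $t$, and a $\sigma$-field $\calG$ with $\sigma(\Lambda_j,F_t)\subseteq\calG\subseteq\sigma(W,\Lambda,F_t)$. XP take the largest such $\sigma$-field.

\begin{assumption}[Central Limit Theorem]\label{a:clt}
For nonrandom $\Gamma^\obs_{\Lambda,j}$ and $\Gamma^\obs_{F,t}$, and $\calG$-measurable $\Gamma^\miss_{\Lambda,j}$, $\Gamma^\miss_{F,t}$ and $\Gamma^\cov_{j,t}$,
\[
\xi=\begin{pmatrix}\sqrt T\,U_j\\ \sqrt N\,V_t\\ \sqrt T\,X_j\Lambda_j\\ \sqrt T\,\mathbf X_t^\T v_t\end{pmatrix}
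\to\calN(0,\Gamma)\quad\calG\text{-stably},\qquad
\Gamma=\begin{pmatrix}
\Gamma^\obs_{\Lambda,j}&0&0&0\\
0&\Gamma^\obs_{F,t}&0&0\\
0&0&\Gamma^\miss_{\Lambda,j}&(\Gamma^\cov_{j,t})^\T\\
0&0&\Gamma^\cov_{j,t}&\Gamma^\miss_{F,t}
\end{pmatrix}.
\]
That is, $\E[\mathbf 1_G\exp(\mathrm i\,a^\T\xi)]\to\E[\mathbf 1_G\exp(-a^\T\Gamma a/2)]$ for all $G\in\calG$ and $a\in\mathbb R^{4r}$.
\end{assumption}

No assumption involves an estimated quantity, and each is either imposed by XP or used in their proof. Assumptions \ref{a:obs} and \ref{a:model} follow from their assumptions with the same titles. Here we read independence as joint independence, and the bound on averages of $F_sF_s^\T$ as holding for every realized set $\Q_{li}$. This is how XP use them when they factor expectations. The limit $\Sigma_{\Lambda,t}$ appears in the statement of their theorem. Assumptions \ref{a:mom}.1, \ref{a:mom}.2 and \ref{a:mom}.3 are contained in parts 1, 2 and 6 of their assumption ``Moments and Central Limit Theorems''. Parts 3, 4 and 5 of that assumption are the limits for the first component of $\xi$, for the second, and for the last two together.\footnote{We repair two misprints. The sum $U_j$ is printed there with $e_{it}$ in place of $e_{jt}$, and $\mathbf X_t^\T v_t$ is printed without the transpose. The proof in XP works with the expressions given here.}

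Two points go beyond the printed hypotheses. First, XP print Assumption \ref{a:mom}.4 with the product $e_{is}e_{ls}$, but apply it with $e_{is}e_{it}$ when they bound the term $\mathrm{III}_{2,2}$ in their Lemma 8. We adopt the applied version, which is the analogue of Assumption F.1 in \citet{Bai}. Second, XP assume the three limits separately and assert their independence in the proof, whereas Assumption \ref{a:clt} states it. Proposition \ref{prop:counter} below shows that neither point can be dropped. In the simplified model of XP, both are automatic.

\begin{proposition}\label{prop:iid}
Let Assumptions \ref{a:obs} and \ref{a:model} hold, with errors that are i.i.d.\ and independent of $(W,\Lambda,F)$. Then Assumption \ref{a:mom}.4 holds. Furthermore, Assumption \ref{a:clt} follows from the separate normal limits of $\sqrt TU_j$ and $\sqrt NV_t$ and the stable limit of $\sqrt T(X_j\Lambda_j,\mathbf X_t^\T v_t)$.
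\end{proposition}

\section{Asymptotic Results}\label{sec:results}

\subsection{Consistency}\label{sec:consistency}

We treat the noise and the effect of the missing entries as one symmetric perturbation,
\[
\Psi=\tilde\Sigma-\Lambda\hat\Sigma_F\Lambda^\T .
\]
Inserting this into \eqref{eq:pca} and using \eqref{eq:H} gives
\begin{equation}\label{eq:eig}
\tilde\Lambda=\Lambda H^\T+\tfrac1N\Psi\tilde\Lambda\tilde D^{-1}.
\end{equation}
A bound on $\norm{\Psi}$ then yields Theorem 1 of XP, together with all that we need to know about the size of $\tilde D^{-1}$ and $H$.

\begin{theorem}\label{thm:1}
Under Assumptions \ref{a:obs} and \ref{a:model}, the matrices $\tilde D^{-1}$, $H$ and $H^{-1}$ are $O_P(1)$, and
\[
\frac1N\sum_i\norm{\tilde\Lambda_i-H\Lambda_i}^2=O_P(\delta^{-1}).
\]
\end{theorem}

We now remove the eigenvalues and the rotation. Let $L=\tilde\Lambda(H^\T)^{-1}$, so that $L_i=H^{-1}\tilde\Lambda_i$, and let $\tilde K=H^\T\tilde D^{-1}(H^\T)^{-1}$. Then $\tilde\Lambda\tilde D^{-1}(H^\T)^{-1}=L\tilde K$. Multiply \eqref{eq:eig} and the transpose of \eqref{eq:H} on the right by $(H^\T)^{-1}$. The first becomes $L=\Lambda+\Psi L\tilde K/N$, and the second becomes $I_r=\hat\Sigma_F\Lambda^\T L\tilde K/N$. Hence
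\begin{equation}\label{eq:key}
L-\Lambda=\frac1N\Psi L\tilde K,\qquad \tilde K=\Big(\hat\Sigma_F\,\frac{\Lambda^\T L}{N}\Big)^{-1}.
\end{equation}
This is the identity from the Introduction. The matrices $H$ and $\tilde D$ matter only through $\tilde K$, and consistency of $L$ alone forces $\tilde K$ to converge to $K$. It is irrelevant whether $H$ has a limit.

\subsection{Asymptotic Normality}

The asymptotic variances are those of XP:
\begin{align*}
\Omega_{\Lambda,j}&=\Sigma_F^{-1}\Sigma_\Lambda^{-1}\big(\Gamma^\obs_{\Lambda,j}+\Gamma^\miss_{\Lambda,j}\big)\Sigma_\Lambda^{-1}\Sigma_F^{-1},\\
\Omega_{F,t}&=\Sigma_{\Lambda,t}^{-1}\Big(\frac\delta N\Gamma^\obs_{F,t}+\frac\delta T\Gamma^\miss_{F,t}\Big)\Sigma_{\Lambda,t}^{-1},\\
\Omega_{C,jt}&=\frac\delta TF_t^\T\Omega_{\Lambda,j}F_t+\Lambda_j^\T\Omega_{F,t}\Lambda_j-2\,\frac\delta T\Lambda_j^\T\Sigma_{\Lambda,t}^{-1}\Gamma^\cov_{j,t}\,v_t .
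\end{align*}
We call such a variance \emph{nondegenerate} if its inverse is $O_P(1)$.

\begin{theorem}\label{thm:2}
Under Assumptions \ref{a:obs}--\ref{a:mom}, for each $j$ and $t$,
\begin{align}
H^{-1}\tilde\Lambda_j-\Lambda_j&=K^\T(U_j+X_j\Lambda_j)+O_P(\delta^{-1}),\label{eq:expL}\\
H^\T\tilde F_t-F_t&=\hat\Sigma_{\Lambda,t}^{-1}(V_t-\mathbf X_t^\T v_t)+O_P(\delta^{-1}),\label{eq:expF}\\
\tilde C_{jt}-C_{jt}&=F_t^\T(H^{-1}\tilde\Lambda_j-\Lambda_j)+\Lambda_j^\T(H^\T\tilde F_t-F_t)+O_P(\delta^{-1}).\label{eq:expC}
\end{align}
If Assumption \ref{a:clt} also holds, then each of the following limits holds whenever its variance is nondegenerate.
\begin{enumerate}
\item Loadings: if $\sqrt T/N\to0$, then $\sqrt T\,\Omega_{\Lambda,j}^{-1/2}(H^{-1}\tilde\Lambda_j-\Lambda_j)\xrightarrow{d}\calN(0,I_r)$.
\item Factors: $\sqrt\delta\,\Omega_{F,t}^{-1/2}(H^\T\tilde F_t-F_t)\xrightarrow{d}\calN(0,I_r)$.
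\item Common components: $\sqrt\delta\,\Omega_{C,jt}^{-1/2}(\tilde C_{jt}-C_{jt})\xrightarrow{d}\calN(0,1)$.
\end{enumerate}
\end{theorem}

These are the conclusions of Theorem 2 in XP, with an explicit order for the remainders.\footnote{XP write \eqref{eq:expL} with $\hat\Sigma_F^{-1}\hat\Sigma_\Lambda^{-1}=K^\T+O_P(\delta^{-1/2})$ in place of $K^\T$, which changes it by $O_P(\delta^{-1})$. Their displayed expansion of the factors contains $+\frac1N\sum_iW_{it}(L_i-\Lambda_i)\Lambda_i^\T F_t$. This should read $-\frac1N\sum_iW_{it}\Lambda_i(L_i-\Lambda_i)^\T F_t$, as in \eqref{eq:normal} below. Their proof and their variances agree with \eqref{eq:expF}.} Table \ref{tab} shows what takes the place of each part of the original proof.

\begin{table}[ht]
\centering\small
\caption{The two proofs compared}\label{tab}
\begin{tabular}{p{0.56\textwidth}p{0.34\textwidth}}
\toprule
Step in XP & Replacement\\
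\midrule
Unit-specific rotations and their distance to $H$ (Lemmas 2, 3) & One perturbation $\Psi$\\
Limits of $\tilde D$, $\tilde\Lambda^\T\Lambda/N$ and $H$ (Lemmas 4, 5) & Not needed\\
Approximation of $H^\T\tilde D^{-1}(H^\T)^{-1}$ (Lemma 7) & Identity \eqref{eq:key}\\
Term-by-term replacement of $\tilde\Lambda_i$ by $H\Lambda_i$ (Lemmas 6, 8) & Inequality \eqref{eq:rho}\\
Auxiliary factor estimator and cancellation of leading terms & Normal equations \eqref{eq:normal}\\
\bottomrule
\end{tabular}
\end{table}

For the loadings, nondegeneracy only says that $\Omega_{\Lambda,j}^{-1/2}$ exists. For the other two parts, suppose that $\Gamma^\obs_{\Lambda,j}$ and $\Gamma^\obs_{F,t}$ are positive definite. Since $\max(\delta/N,\delta/T)=1$, the variance $\Omega_{C,jt}$ is then nondegenerate if $\Lambda_j$ and $F_t$ are almost surely nonzero. The variance $\Omega_{F,t}$ is nondegenerate if $N=O(T)$ or if $\Gamma^\miss_{F,t}$ is almost surely positive definite.

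The expansion also covers the remaining case for the factors. We have $\Omega_{F,t}^{-1}=O(N/\delta)$ whenever $\Gamma^\obs_{F,t}$ is positive definite, so the standardized remainder in \eqref{eq:expF} is $O_P(\sqrt N/\delta)$. It vanishes under the condition $\sqrt N/T\to0$ of XP. The limit in part 2 then holds if and only if it holds for the leading term of \eqref{eq:expF}. This is so in a complete panel, where $\mathbf X_t=0$. It does not follow from the hypotheses of XP in general, as the last of the following examples shows.

\begin{proposition}\label{prop:counter}
There are three one-factor models that satisfy the printed hypotheses of Theorem 2 in XP, with the misprint in $U_j$ repaired and with both rate conditions, and that behave as follows.
\begin{enumerate}
\item Of our conditions only Assumption \ref{a:mom}.4 fails, and a standardized factor error converges to $\calN(1,1)$.
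\item Only the independence of the blocks in Assumption \ref{a:clt} fails, and a standardized loading error converges to $\calN(0,98/86)$.
\item Only nondegeneracy fails, and a standardized factor error diverges, although its variance is positive for all $N$ and $T$.
\end{enumerate}
\end{proposition}

\section{Propensity Weighted Estimator}\label{sec:prop}

XP also study the estimator that replaces $W_{it}$ in \eqref{eq:ols} by $W_{it}/p_{it}$, where $p_{it}=P(W_{it}=1\mid S_i)$ for unit characteristics $S_i$. This estimator needs no separate analysis.

\begin{theorem}\label{thm:3}
Suppose that $p_{it}\ge\underline p>0$ and that $(W,\Lambda,S)$ is independent of $(F,e)$. Replace $W_{it}$ by $W_{it}/p_{it}$ in \eqref{eq:ols}, in $\hat\Sigma_{\Lambda,t}$, $V_t$ and $\mathbf X_t$, and in Assumption \ref{a:mom}, keeping the sets $\Q_{li}$ unchanged. Then Theorem \ref{thm:2} remains true.
\end{theorem}

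Under the conditional assumptions of XP, the weighted matrix $\hat\Sigma_{\Lambda,t}$ converges to $\Sigma_\Lambda$, and we recover the variances of their Theorem 3.

\section{Conclusion}

The asymptotic distribution of the Xiong--Pelger estimator follows from one exact equation for the rotated loadings and a few moment bounds. Missing observations enter the loadings only through the perturbation $\Psi$, and the variance correction is one part of its first-order effect. Limits for the eigenvalues or the rotation play no role, which is why distinct eigenvalues are unnecessary.

\appendix
\section{Appendix}

\paragraph{Notation.} We write $\Psi_i$ for the $i$-th column of $\Psi$, $Z_i=U_i+X_i\Lambda_i$, $d_i=L_i-\Lambda_i$ and $w_i=W_{it}$. Note that $1/N$, $1/T$ and $1/\sqrt{NT}$ are all at most $1/\delta$. We use two textbook facts.

\emph{Weyl's inequality} \citep[Corollary III.2.6]{Bhatia}. The $k$-th largest eigenvalues of two symmetric matrices $A$ and $B$ differ by at most $\norm{A-B}$.

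\emph{Slutsky's theorem for stable convergence} \citep[Chapter 3]{HL}. If $\xi_n\to\calN(0,\Gamma)$ $\calG$-stably and $B_n\xrightarrow{P}B$ for a $\calG$-measurable matrix $B$, then $B_n\xi_n+o_P(1)\to\calN(0,B\Gamma B^\T)$ $\calG$-stably, and hence in distribution.

\subsection{Proof of Theorem \ref{thm:1}: Consistency of Loadings}\label{app:1}

Multiplying out $\av{Y_{ls}Y_{is}}_{li}$ gives
\begin{equation}\label{eq:Psi}
\Psi_{li}=\Lambda_l^\T(u_{li}+\Delta_{li}\Lambda_i)+u_{il}^\T\Lambda_i+\zeta_{li}+c_{li},
\end{equation}
where $c_{li}=\av{\E[e_{ls}e_{is}]}_{li}$ satisfies $|c_{li}|\le\tau_{il}$.

\begin{lemma}\label{lem:1}
Under Assumptions \ref{a:obs} and \ref{a:model}, $\E\norm{\Psi_i}^2/N\le M/\delta$ for all $i$. In particular, $\norm{\Psi}/N=O_P(\delta^{-1/2})$.
\end{lemma}

\begin{proof}
Conditioning on $(W,\Lambda)$ gives $\E(\Lambda_l^\T\Delta_{li}\Lambda_i)^2\le(M/T)\,\E[\norm{\Lambda_l}^2\norm{\Lambda_i}^2]\le M/T$. Next, $\norm{\Lambda_l^\T u_{li}}_2\le\norm{\Lambda_l}_4\norm{u_{li}}_4\le M/\sqrt T$, and the same bound holds for $u_{il}^\T\Lambda_i$ and $\zeta_{li}$. Thus $\E\Psi_{li}^2\le M(1/T+\tau_{il}^2)$. Average over $l$ and use $\sum_l\tau_{il}^2\le(\sum_l\tau_{il})^2\le M$.
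\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
The $r$-th largest eigenvalue of $\Lambda\hat\Sigma_F\Lambda^\T/N$ is at least $\lambda_{\min}(\hat\Sigma_F)\lambda_{\min}(\hat\Sigma_\Lambda)$, which has a positive limit. By Weyl's inequality and Lemma \ref{lem:1}, $\tilde D^{-1}=O_P(1)$. Since $\norm{\tilde\Lambda}=\sqrt{Nr}$, equation \eqref{eq:eig} gives
\[
\frac{\norm{\tilde\Lambda-\Lambda H^\T}}{\sqrt N}\le\sqrt r\,\frac{\norm\Psi}{N}\norm{\tilde D^{-1}}=O_P(\delta^{-1/2}).
\]
The columns of $\tilde\Lambda/\sqrt N$ are orthonormal, so this implies $H\hat\Sigma_\Lambda H^\T=I_r+o_P(1)$. All singular values of $H\hat\Sigma_\Lambda^{1/2}$ therefore tend to one. As $\hat\Sigma_\Lambda$ has a positive definite limit, $H$ and $H^{-1}$ are $O_P(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}: Asymptotic Distribution}\label{app:2}

\begin{lemma}\label{lem:2}
Under Assumptions \ref{a:obs}--\ref{a:mom}:
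\begin{enumerate}
\item $\Lambda^\T\Psi_i/N=Z_i+R_i$, where $\norm{R_i}_{4/3}\le M/\delta$ for all $i$.
\item $\frac1N\sum_iw_iZ_i\Lambda_i^\T-\mathbf X_t$ and $\frac1N\sum_iw_iZ_ie_{it}$ are $O_P(\delta^{-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Multiply \eqref{eq:Psi} by $\Lambda_l$ and average over $l$. The first term gives $Z_i$, and the others give
\[
R_i=\Big(\frac1N\sum_l\Lambda_lu_{il}^\T\Big)\Lambda_i+\frac1N\sum_l\Lambda_l\zeta_{il}+\frac1N\sum_l\Lambda_lc_{li}.
\]
By Assumptions \ref{a:mom}.2 and \ref{a:mom}.1 and H\"older's inequality with $\frac12+\frac14=\frac34$, the first two terms have $\norm\cdot_{4/3}$ norm at most $M/\sqrt{NT}$. The third has norm at most $\frac MN\sum_l\tau_{il}\le M/N$.

2. After exchanging the sums over $i$ and $l$, both quantities have the form $\frac1N\sum_l\Lambda_l\Lambda_l^\T A_l$, with
\[
A_l=\frac1N\sum_iw_iu_{li}\Lambda_i^\T\qquad\text{and}\qquad A_l=\frac1N\sum_iw_i(\Delta_{li}\Lambda_i+u_{li})e_{it},
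\]
respectively. Since $\E\norm{\Lambda_l\Lambda_l^\T A_l}\le\norm{\Lambda_l}_4^2\norm{A_l}_2$, it suffices to show $\norm{A_l}_2\le M/\delta$. In the first case this is Assumption \ref{a:mom}.2. In the second, $A_l$ is the sum of the averages in Assumptions \ref{a:mom}.3 and \ref{a:mom}.4 and of $\frac1N\sum_iw_i\av{F_s\E[e_{is}e_{it}]}_{li}$. The last term has $\norm\cdot_2$ norm at most $\frac{M}{\underline qT}\sum_s\gamma_{st}\norm{F_s}_2\le M/T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
\emph{Step 1: Loadings.} Theorem \ref{thm:1} gives $\norm{L-\Lambda}/\sqrt N=O_P(\delta^{-1/2})$. Hence $\Lambda^\T L/N=\Sigma_\Lambda+O_P(\delta^{-1/2})$, and \eqref{eq:key} gives $\tilde K=K+O_P(\delta^{-1/2})$. It follows that
\[
\theta:=\norm{L\tilde K-\Lambda K}/\sqrt N=O_P(\delta^{-1/2}).
\]
Row $i$ of \eqref{eq:key} reads $d_i=(L\tilde K)^\T\Psi_i/N$. In particular, $d_j=O_P(\delta^{-1/2})$ by Lemma \ref{lem:1}. Replacing $L\tilde K$ by $\Lambda K$ and applying Lemma \ref{lem:2}.1, we obtain
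\begin{equation}\label{eq:rho}
d_i=K^\T Z_i+\rho_i,\qquad \norm{\rho_i}\le\norm K\norm{R_i}+\theta\,\frac{\norm{\Psi_i}}{\sqrt N}.
\end{equation}
Lemmas \ref{lem:1} and \ref{lem:2}.1 give $\rho_j=O_P(\delta^{-1})$, which proves \eqref{eq:expL}.

\medskip
\emph{Step 2: Factors.} Let $y_i=\norm{\Lambda_i}+|e_{it}|$, so that $\norm{y_i}_4\le M$. By H\"older's inequality and the same two lemmas, $\E[\norm{R_i}y_i]\le M/\delta$ and $\E[\norm{\Psi_i}y_i]/\sqrt N\le M/\sqrt\delta$. As $\theta$ does not depend on $i$, \eqref{eq:rho} gives $\frac1N\sum_i\norm{\rho_i}y_i=O_P(\delta^{-1})$. Together with Lemma \ref{lem:2}.2, this yields
\begin{equation}\label{eq:avg}
\frac1N\sum_iw_i\Lambda_id_i^\T=\mathbf X_t^\T K+O_P(\delta^{-1}),\qquad
\frac1N\sum_iw_id_ie_{it}=O_P(\delta^{-1}).
\end{equation}
Since $\tilde\Lambda_i=HL_i$, the vector $H^\T\tilde F_t$ is the coefficient in the regression of $Y_{it}$ on $L_i$ with weights $w_i$. Insert $Y_{it}=L_i^\T F_t+e_{it}-d_i^\T F_t$ into the normal equations:
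\begin{equation}\label{eq:normal}
\Big(\frac1N\sum_iw_iL_iL_i^\T\Big)(H^\T\tilde F_t-F_t)
=V_t-\frac1N\sum_iw_i\Lambda_id_i^\T F_t+\frac1N\sum_iw_id_i(e_{it}-d_i^\T F_t).
\end{equation}
By \eqref{eq:avg} and $\frac1N\sum_i\norm{d_i}^2=O_P(\delta^{-1})$, the last sum is $O_P(\delta^{-1})$, and the right side equals $V_t-\mathbf X_t^\T v_t+O_P(\delta^{-1})$.

The right side is also $O_P(\delta^{-1/2})$. Indeed, independence gives $\E\norm{V_t}^2\le MN^{-2}\sum_{i,l}\tau_{il}\le M/N$, and the Cauchy--Schwarz inequality bounds the middle term. The same inequality shows that the matrix on the left is $\hat\Sigma_{\Lambda,t}+O_P(\delta^{-1/2})$. Its inverse is therefore $\hat\Sigma_{\Lambda,t}^{-1}+O_P(\delta^{-1/2})$, and \eqref{eq:expF} follows.

\medskip
\emph{Step 3: Common components.} We have $\tilde C_{jt}=(\Lambda_j+d_j)^\T H^\T\tilde F_t$, so the remainder in \eqref{eq:expC} is exactly $d_j^\T(H^\T\tilde F_t-F_t)$. Both vectors are $O_P(\delta^{-1/2})$ by Steps 1 and 2.

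\medskip
\emph{Step 4: Normal limits.} It suffices to treat subsequences along which $\sqrt{\delta/N}\to a$ and $\sqrt{\delta/T}\to b$, since every subsequence contains one. Multiply \eqref{eq:expL} by $\sqrt T$, and \eqref{eq:expF} and \eqref{eq:expC} by $\sqrt\delta$. The remainders vanish, where for the loadings we use $\sqrt T/N\to0$. Each scaled error thus equals $B\xi+o_P(1)$, where $B$ is the corresponding $\calG$-measurable matrix among
\[
B_\Lambda=K^\T(I_r,\,0,\,I_r,\,0),\qquad
B_F=\Sigma_{\Lambda,t}^{-1}(0,\,aI_r,\,0,\,-bI_r),\qquad
B_C=bF_t^\T B_\Lambda+\Lambda_j^\T B_F .
\]
It therefore converges stably to $\calN(0,B\Gamma B^\T)$, whether or not this law is degenerate. Multiplying out shows that $B\Gamma B^\T$ is the almost sure limit of the corresponding variance $\Omega_{\Lambda,j}$, $\Omega_{F,t}$ or $\Omega_{C,jt}$. If that variance is nondegenerate, its limit is almost surely positive definite and the inverse square roots converge. Slutsky's theorem then gives the standard normal limit.
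\end{proof}

\subsection{Proof of Theorem \ref{thm:3}: Propensity Weighted Estimator}

Apart from Assumptions \ref{a:mom} and \ref{a:clt}, Appendix \ref{app:2} uses two properties of the weights: $0\le w_i\le M$, and $(w,\Lambda)$ is independent of $e$. Both hold for $w_i=W_{it}/p_{it}$. \qed

\subsection{Proof of Proposition \ref{prop:iid}: Independent Errors}

This subsection and the next only compare hypotheses. They are not used in the proofs of the theorems.

Let $\mathcal H=\sigma(W,\Lambda,F)$ and $\sigma^2=\E[e_{it}^2]$. Given $\mathcal H$, the variables $e_{is}e_{it}-\E[e_{is}e_{it}]$, indexed by $(i,s)$, are uncorrelated with bounded variance. The average in Assumption \ref{a:mom}.4 thus has second moment at most $M(NT)^{-2}\sum_{i,s}\E\norm{F_s}^2\le M/(NT)$.

Fix $\alpha,\beta\in\mathbb R^r$. Then $\sqrt T\alpha^\T U_j=\sum_sa_se_{js}$ and $\sqrt N\beta^\T V_t=\sum_ib_ie_{it}$, with $\mathcal H$-measurable coefficients that satisfy
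\[
|a_s|\le\frac{\norm\alpha\operatorname{tr}(\hat\Sigma_\Lambda)\norm{F_s}}{\underline q\sqrt T},\qquad
|b_i|\le\frac{\norm\beta\norm{\Lambda_i}}{\sqrt N}.
\]
Hence $A=\sigma^2\sum_sa_s^2$ and $B=\sigma^2\sum_ib_i^2$ are $O_P(1)$, while $\sum_sa_s^4+\sum_ib_i^4=o_P(1)$. The largest coefficient is therefore $o_P(1)$, and the two sums share only the error $e_{jt}$. The expansion $\log\E[\exp(\mathrm ixe_{it})]=-\sigma^2x^2/2+O(|x|^3)$ near zero gives
\begin{equation}\label{eq:cf}
\E\big[\exp(\mathrm i\sqrt T\alpha^\T U_j+\mathrm i\sqrt N\beta^\T V_t)\mid\mathcal H\big]=\exp(-A/2)\exp(-B/2)+o_P(1).
\end{equation}
Set $\beta=0$ and take expectations, once with $\alpha$ and once with $\sqrt2\alpha$. By the normal limit of $\sqrt TU_j$, the first two moments of $\exp(-A/2)$ tend to $c$ and $c^2$, where $c=\exp(-\alpha^\T\Gamma^\obs_{\Lambda,j}\alpha/2)$. So $\exp(-A/2)\xrightarrow{P}c$, and the same argument applies to $B$. The left side of \eqref{eq:cf} therefore converges in mean to the constant $c\exp(-\beta^\T\Gamma^\obs_{F,t}\beta/2)$.

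The last two components $\xi_3,\xi_4$ of $\xi$ and every $G\in\calG$ are $\mathcal H$-measurable. Multiplying \eqref{eq:cf} by $\mathbf 1_G\exp(\mathrm i\eta_3^\T\xi_3+\mathrm i\eta_4^\T\xi_4)$ for $\eta_3,\eta_4\in\mathbb R^r$ and taking expectations gives Assumption \ref{a:clt}. \qed

\subsection{Proof of Proposition \ref{prop:counter}: Counterexamples}

In all three models $r=1$, $\Lambda_i=1$, $W$ is nonrandom with convergent overlap frequencies, and the factors are i.i.d.\ with mean zero and variance one. Hence $K=1$. The errors are centered and mutually uncorrelated, and all variables have bounded moments of every order. The remaining moment hypotheses of XP are of two kinds. Time averages of $F_se_{is}$ and of centered products $e_{is}e_{ls}$ must have $\norm\cdot_4$ norm $O(T^{-1/2})$. The double averages of Assumptions \ref{a:mom}.1--\ref{a:mom}.3 must have $\norm\cdot_2$ norm $O((NT)^{-1/2})$, the first of them also with a factor $W_{it}$ or $W_{it}F_s$ inserted.

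\medskip
\emph{Model 1.} Take a complete panel with $N=T$ and let the $F_s$ be independent random signs. For $s\ge2$ let the $e_{is}$ be i.i.d.\ $\calN(0,1)$ and independent of $F$, and set
\[
e_{i1}=\frac{1}{\sqrt{T-1}}\sum_{s\ge2}F_se_{is}.
\]
The errors are uncorrelated because $\E[F_s]=0$. Given $F$, they are centered Gaussian, their covariance matrix has spectral norm at most $2$, and $\E[e_{is}e_{ls}\mid F]=\mathbf 1\{i=l\}$. After normalization, every average listed above is thus a conditionally centered linear or quadratic Gaussian form whose coefficients have a bounded sum of squares. Its moments are therefore bounded. Moreover, $\Delta_{li}=0$ and $U_i=(F_1+\sqrt{T-1})e_{i1}/T$. Given $F$, the pair $(\sqrt TU_j,\sqrt NV_t)$ is Gaussian with covariance tending to $I_2$, so Assumption \ref{a:clt} holds and $\Omega_{F,1}=1$.

The proof of \eqref{eq:expF} uses Assumption \ref{a:mom}.4 only to discard $\frac1N\sum_iU_ie_{it}$. Keeping this term gives
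\[
\sqrt T(H\tilde F_1-F_1)=\frac1{\sqrt N}\sum_ie_{i1}+\frac{F_1+\sqrt{T-1}}{\sqrt T}\cdot\frac1N\sum_ie_{i1}^2+o_P(1)\xrightarrow{d}\calN(1,1).
\]

\medskip
\emph{Model 2.} Let $N=T$ be even and $F_s\sim\calN(0,1)$. Unit 1 is observed only in odd periods and has errors $e_{1s}=F_s^3-3F_s$. All other units are always observed and have i.i.d.\ $\calN(0,1)$ errors independent of $F$. Since $\E[F_se_{1s}]=0$, the time averages consist of centered i.i.d.\ terms. In each double average, including that of Assumption \ref{a:mom}.4, the unit $i=1$ contributes $O(1/N)=O((NT)^{-1/2})$. The other units contribute terms that are centered and uncorrelated given $F$, which gives the same order.

The three separate limits follow from the classical central limit theorem. The third is stable, because deleting period $t$ changes $\sqrt T\Delta_{li}$ by $o_P(1)$ and makes it independent of $F_t$. For unit 1,
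\[
\sqrt TU_1=\frac2{\sqrt T}\sum_{s\text{ odd}}F_se_{1s},\qquad
\sqrt TX_1=\frac1{\sqrt T}\sum_s(-1)^{s+1}(F_s^2-1).
\]
We have $\E[F_s^2e_{1s}^2]=105-90+27=42$ and $\E[F_se_{1s}(F_s^2-1)]=15-9=6$. The two sums thus have variances $84$ and $2$ and covariance $6$. So $\Omega_{\Lambda,1}=86$, whereas \eqref{eq:expL} gives $\sqrt T(H^{-1}\tilde\Lambda_1-1)\xrightarrow{d}\calN(0,98)$.

\medskip
\emph{Model 3.} Let all $F_s$ and $e_{is}$ be independent $\calN(0,1)$, and let $N=2\lfloor T^{3/2}\rfloor$. Then $\sqrt N/T\to0$ and $\sqrt T/N\to0$. The even-numbered units are missing in the last $m=\lfloor T^{3/4}\rfloor$ periods. The moment bounds hold by independence, and $\Gamma^\obs_{\Lambda,j}=\Gamma^\obs_{F,t}=1$. We have $\Delta_{li}=0$ if $l$ and $i$ are both odd, and otherwise
\[
\Delta_{li}=\Delta:=\frac{m}{T(T-m)}\sum_{s\le T-m}(F_s^2-1)-\frac1T\sum_{s>T-m}(F_s^2-1).
\]
Here $T^{5/8}\Delta\xrightarrow{d}\calN(0,2)$. Thus $\sqrt T\Delta\xrightarrow{P}0$, and by Proposition \ref{prop:iid} Assumption \ref{a:clt} holds with vanishing correction terms. It follows that $\Omega_{F,1}=\delta/N$. Since $\mathbf X_1=\frac34\Delta$, expansion \eqref{eq:expF} shows that the standardized factor error is
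\[
\sqrt N(H\tilde F_1-F_1)=\sqrt NV_1-\tfrac34\sqrt N\,\Delta F_1+o_P(1).
\]
The first term is standard normal, and the second has exact order $T^{1/8}$ in probability. \qed

\end{document}
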